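\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bC}{\mathbb C}
\newcommand{\ep}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Optimal mixing for interval exchange maps\\ with additive noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constant factors, how fast an interval exchange map with small additive noise can mix.
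The noise has amplitude $\ep$ and an even, Lipschitz, compactly supported density, and the boundary is reflecting. The mixing time is the number of steps that the transfer operator needs to halve the $L^2$ norm of every zero-average function.
For every irreducible permutation, the least mixing time over all interval lengths, which may depend on $\ep$, has order $\ep^{-2G/(3G-2)}$. Here $G$ is the genus of the closed surface obtained by suspending the map over the circle.
This order is reached, by periodic maps, in every open set of lengths.
With $d$ intervals the best exponent is that of $G=\lceil d/2\rceil$, and we give explicit maps attaining it.
The lower bound comes from an inequality, valid for all interval exchanges, that involves the spectral gap and the norm of the linear response operator.
It also shows that for $G\ge2$ almost every fixed interval exchange is slower than optimal by a power of $\ep$.
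For the weakly mixing four-interval map studied by Antown, Froyland and Galatolo, the mixing time is at least of order $\ep^{-10/9}$, while the optimum in any neighbourhood of its lengths has order $\ep^{-1}$.
\end{abstract}

[{\bf MSC2020}]: 37E05, 37H30, 37A25, 60J05, 30F30

\section{Introduction}

A system that preserves volume and is subject to weak noise reaches equilibrium at a speed set by the interplay of the two. The dynamics creates small scales, and the noise erases them.
When the dynamics can be designed, one wants the design for which this happens fastest.
The simplest mechanism that involves no stretching is \emph{cutting and shuffling}: an interval is cut into $d$ pieces, the pieces are rearranged, and the same operation is repeated. This is an interval exchange map.
Noise of amplitude $\ep$ alone mixes the interval in about $\ep^{-2}$ steps.

In this paper we ask how far the best interval exchange can reduce that time, and which maps achieve the reduction.
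We answer both questions up to constant factors, for every irreducible permutation and for every number of intervals.

The starting point is the work of Antown, Froyland and Galatolo \cite{AFG}.
For a map with additive noise they found the infinitesimal perturbations that most increase the expectation of an observable or the rate of mixing; see \cite{ADF} for finite Markov chains and \cite{FGW} for an earlier approach by local kernel perturbations.
One of their two case studies is a weakly mixing exchange of four intervals due to Sinai and Ulcigrai \cite{SU}. They compute its optimal perturbations at two noise levels and observe that these oscillate more rapidly at the lower one.
An infinitesimal theory at a fixed noise level does not say how much can be gained in total, or how the gain depends on the noise.

Cutting and shuffling with diffusion has been studied numerically since Ashwin, Nicol and Kirkby \cite{ANK}; see for example \cite{KSW,WC}. The design of good protocols is considered in \cite{KCOL,SUOL}.
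Recently Lester, Heyman and Le Borgne \cite{LHL} used a spectral closure to obtain a rate proportional to $\ep^{2/3}$, in our notation, when the cut positions decorrelate from step to step. Their theory excludes the repetition of a fixed map.

On the rigorous side, the acceleration of diffusion by a volume-preserving system has been related to its eigenfunctions and to its decay of correlations \cite{CKRZ,FNW,FI}.
Interval exchanges are never mixing \cite{Ka}, but typical ones that are not rotations are weakly mixing \cite{AF}, with quantitative estimates \cite{AFS}.
These results do not identify the best mixing time, and we know of no earlier determination of its order for any $d\ge3$.
Diophantine conditions similar to ours govern some nonreversible walks on unions of cycles \cite{APW,BPS,FeG}. The closest result is that of Feng and Gerencs\'er \cite{FeG}, who found the mixing time $n^{(k+2)/(k+1)}$ for a biased walk on an $n$-cycle with $k$ random extra edges.

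We use the model of \cite{AFG}, with additive noise and reflecting boundary, and we assume that the noise density is even.
Let $t_\ep(T)$ be the number of steps after which the transfer operator halves the $L^2$ norm of every zero-average function.
To a permutation $\pi$ of $d$ symbols we attach a genus $G\le\lceil d/2\rceil$, defined in Section \ref{sec:surface}.
Our main result, Theorem \ref{thm:main}, states that for every irreducible $\pi$ and every nonempty open set $\cU$ of length vectors,
\begin{equation}\label{eq:intro}
\min_{\lambda\in\cU}\,t_\ep(T_{\pi,\lambda})\asymp\ep^{-\kappa(G)},\qquad \kappa(G):=\frac{2G}{3G-2}.
\end{equation}
The minimising lengths are allowed to depend on $\ep$. When the permutation is also free, the optimal exponents are
\[
\begin{array}{c|ccccc}
d&1,2&3,4&5,6&7,8&\to\infty\\ \hline
\kappa&2&1&6/7&4/5&\to2/3 .
\end{array}
\]
Thus a fourth interval does not improve the order of the optimum, while a fifth does.
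The maps that we construct are periodic, so without noise they are not even ergodic.
In contrast, for $G\ge2$ almost every fixed interval exchange misses the optimum by a power of $\ep$, and so does the Sinai--Ulcigrai map.

The lower bound in \eqref{eq:intro} links the two objects optimised in \cite{AFG}.
Let $\gamma_\ep$ be the spectral gap of the transfer operator $L$. Let $R_\ep$ be the norm, on zero-average functions, of the operator $(\Id-L)^{-1}$ in the linear response formula.
We prove that every interval exchange satisfies
\begin{equation}\label{eq:introtrade}
\max\{R_\ep,1/\gamma_\ep\}^{2G-1}\,R_\ep^{\,G-1}\ \ge\ c\,\ep^{-2G},
\end{equation}
with $c$ independent of the lengths.
Both $R_\ep$ and $1/\gamma_\ep$ are at most $2t_\ep$. So for $G\ge2$ a map can mix at the optimal speed only if its linear response is as large as its mixing time permits.

Two limits of the results should be noted. For the total variation mixing time we obtain \eqref{eq:intro} only up to a factor $\log(2/\ep)$. For the spectral gap alone, \eqref{eq:introtrade} gives an upper bound only when $R_\ep$ is below a small multiple of $\ep^{-\kappa(G)}$.

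The paper is organised as follows.
In Section \ref{sec:general} we treat general measure-preserving maps with noise and turn approximate eigenfunctions of the map into eigenvalues of the noisy system (Proposition \ref{prop:eig}).
In Section \ref{sec:riemann} we prove an inequality for twisted Dirichlet forms that is uniform over all Riemann surfaces of a given genus (Proposition \ref{prop:surface}).
In Section \ref{sec:iet} we combine the two to obtain \eqref{eq:introtrade} (Theorem \ref{thm:trade}).
In Section \ref{sec:optimal} we state the optimisation problems and construct maps of optimal order (Theorem \ref{thm:main}).
In Section \ref{sec:typical} we apply the results to typical maps and to the example of \cite{AFG}.
Two longer proofs are given in the appendices.

\section{Mixing and linear response for measure-preserving maps with noise}\label{sec:general}

In this section $T$ is any invertible map of $[0,1)$ that preserves Lebesgue measure.
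We fix an even Lipschitz probability density $\rho$ on $\bR$ with support in $[-1,1]$, and we let $0<\ep\le1$.
The letters $c,C$ denote positive constants that may change from line to line. In this section they depend only on $\rho$.

\subsection{The transfer operator and its time scales}

We consider the Markov chain
\begin{equation}\label{eq:chain}
x_{n+1}=T(x_n)\ \hat+\ \ep\omega_n,\qquad a\ \hat+\ b:=\operatorname{dist}(a+b,2\bZ),
\end{equation}
where the $\omega_n$ are independent with density $\rho$.
We write $\|\cdot\|$ for the norm of $L^2=L^2([0,1],\bC)$, $V$ for the subspace of zero-average functions, and $H^1$ for the Sobolev space on $(0,1)$. Put
\[
Uf=f\circ T^{-1},\qquad Kf(x)=\int f(x\ \hat+\ \ep s)\rho(s)\,ds .
\]
The operator $K$ is diagonal in the cosine basis:
\begin{equation}\label{eq:cos}
K\cos(\pi jx)=\hat\rho(\pi j\ep)\cos(\pi jx),\qquad \hat\rho(\xi):=\int\cos(\xi s)\rho(s)\,ds .
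\end{equation}
The assumptions on $\rho$ give
\begin{equation}\label{eq:rho}
1-\hat\rho(\xi)^2\asymp1-\hat\rho(\xi)\asymp\min\{\xi^2,1\},\qquad |\xi\hat\rho(\xi)|\le C\min\{|\xi|,1\}.
\end{equation}
The transfer operator of \eqref{eq:chain} is $L=KU$. Its adjoint is the Markov operator $Pf=(Kf)\circ T$.
Both are compact, fix the constants, and preserve $V$, where their norm is at most $1-c\ep^2$.

\begin{definition}
The \emph{mixing time}, the \emph{spectral gap} and the \emph{response norm} of $T$ are
\[
t_\ep=\min\{n:\|L^n|_V\|\le1/2\},\qquad \gamma_\ep=1-r(L|_V),\qquad R_\ep=\|(\Id-L)^{-1}\|_{V\to V},
\]
where $r$ denotes the spectral radius.
\end{definition}

The time $t_\ep$ is also known as the dissipation time. None of the three quantities changes if $L$ is replaced by $P$.
By \cite[Section 3]{AFG}, a kernel perturbation $\dot k\in L^2([0,1]^2)$ with $\int\dot k(x,y)\,dx=0$ produces the linear response $(\Id-L)^{-1}\int\dot k(\cdot,y)\,dy$ of the stationary density.
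So $R_\ep$ is the supremum of the norm of the response over all such $\dot k$ of unit norm.

\begin{lemma}\label{lem:times}
We have $1\le R_\ep\le2t_\ep$, $\ 1/\gamma_\ep\le2t_\ep$ and $t_\ep\le C\ep^{-2}$.
If $t^{\rm TV}_\ep$ is the first $n$ for which the law of $x_n$ is within total variation distance $1/4$ of Lebesgue measure for every $x_0$, then
$t_\ep/3\le t_\ep^{\rm TV}\le Ct_\ep\log(2/\ep)$.
\end{lemma}

\begin{proof}
By compactness $0$ is in the spectrum of $L|_V$, so $R_\ep\ge1$. The next three bounds follow from $R_\ep\le\sum_n\|L^n|_V\|$, from $(1-\gamma_\ep)^{t_\ep}\le1/2$, and from $\|L|_V\|\le1-c\ep^2$.
Let $\Pi f=\int f$. For $n=t^{\rm TV}_\ep$, the operator $P^{3n}-\Pi=(P^n-\Pi)^3$ has norm at most $1/8$ on $L^\infty$ and at most $2$ on $L^1$. By interpolation its norm on $L^2$ is at most $1/2$.
The last bound holds because the density of $x_1$ is at most $C/\ep$.
\end{proof}

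The amount dissipated in one step is the quadratic form
\[
\cE(f):=\|f\|^2-\|Kf\|^2=\|f\|^2-\|Pf\|^2 .
\]

\begin{lemma}\label{lem:energy}
For $f\in L^2$, $g\in H^1$ and $|z|=1$,
\begin{align*}
&\ep\|(Kf)'\|+\|f-Kf\|\le C\cE(f)^{1/2},&&\cE(g)\le C\ep^2\|g'\|^2,\\
&|\langle f-Kf,g\rangle|\le C\ep\,\cE(f)^{1/2}\|g'\|,&&\cE(f)\le2\|f\|\,\|f-zPf\| .
\end{align*}
\end{lemma}

\begin{proof}
For the first three bounds, expand in the cosine basis and use \eqref{eq:cos} and \eqref{eq:rho}. The fourth follows from $\|f\|-\|Pf\|\le\|f-zPf\|$.
\end{proof}

Upper bounds on $t_\ep$ will come from the following discrete-time version of an argument of Wei \cite{Wei}.

\begin{lemma}\label{lem:wei}
If $\|f\|\le A\|f-zPf\|$ for all $f\in V$ and all $|z|=1$, then $t_\ep\le9A$.
\end{lemma}

\begin{proof}
Let $w_j=\max\{0,\min\{j,2n-j\}\}$ and $u(z)=\sum_jw_jz^jP^jf$. Then $(\Id-zP)u(z)=\sum_j(w_j-w_{j-1})z^jP^jf$. By Parseval's identity on the unit circle,
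\[
\tfrac23n^3\|P^{2n}f\|^2\le\sum_jw_j^2\|P^jf\|^2\le2nA^2\|f\|^2 .
\]
Take $n=\lceil2\sqrt3A\rceil$ and note that $A\ge R_\ep\ge1$.
\end{proof}

\subsection{From approximate eigenfunctions to eigenvalues}

The operator $P$ is in general not normal, so an approximate eigenfunction need not signal a nearby eigenvalue.
The next result shows that it does when the error is small on the time scale $R_\ep$. Moreover, the error affects the modulus of the eigenvalue only to second order.

\begin{proposition}\label{prop:eig}
Let $|z|=1$ and $f\in H^1$, and put
\[
D=R_\ep^2\,\|f-zf\circ T\|^2+R_\ep\,\ep^2\|f'\|^2 .
\]
\begin{enumerate}
\item[(i)] If $z=1$, then $\|f-\int f\|^2\le CD$.
\item[(ii)] If $\|f\|=1$ and $D\le c$, then $P:L^2\to L^2$ has an eigenvalue $\zeta$ with
$|\zeta-\bar z|\le C\sqrt D/R_\ep$ and $1-|\zeta|\le CD/R_\ep$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix \ref{apx:eig}.
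\end{proof}

\begin{corollary}\label{cor:poincare}
Let $s\ge\max\{R_\ep,1/\gamma_\ep\}$, $\ n=\lceil\sqrt{R_\ep s}\,\rceil$ and $\ell=\ep\sqrt s$. For $f\in H^1$ put
\[
Q_z(f)=n^2\|f-zf\circ T\|^2+\ell^2\|f'\|^2 .
\]
Then $\|f-\int f\|^2\le CQ_1(f)$, and $\|f\|^2\le CQ_z(f)$ whenever $z^n=1$ and $z\ne1$.
\end{corollary}

\begin{proof}
We have $D\le(R_\ep/s)Q_z(f)\le Q_z(f)$, so the first claim follows from part (i).
Suppose that $\|f\|=1$ and that $Q=Q_z(f)$ is less than a small constant. Part (ii) gives an eigenvalue $\zeta$ with
\[
|\zeta-\bar z|\le C\sqrt Q/n<4/n\le|1-\bar z|,\qquad 1-|\zeta|\le CQ/s<\gamma_\ep .
\]
The first inequality shows that $\zeta\neq1$, so its eigenfunction lies in $V$. The second then contradicts the definition of $\gamma_\ep$.
\end{proof}

\section{Twisted Dirichlet forms on Riemann surfaces}\label{sec:riemann}

In this section we show that a surface of genus $G$ cannot satisfy too many Poincar\'e inequalities like those of Corollary \ref{cor:poincare}.
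Let $X$ be a closed Riemann surface of genus $G\ge1$. For a $1$-form $\beta$ we write $|\beta|^2=\beta\wedge*\bar\beta$ and $\|\beta\|^2=\int_X|\beta|^2$. These depend only on the conformal structure. Lipschitz functions are taken with respect to any smooth metric.

\begin{proposition}\label{prop:surface}
Let $\mu$ be an absolutely continuous probability measure on $X$ and $\alpha$ a real harmonic $1$-form. Let $B\ge1$, and let $n\geq1$ be an integer. Suppose that every Lipschitz function $F:X\to\bC$ satisfies
\begin{align}
\operatorname{Var}_\mu(F)&\le B\,\|dF\|^2,\label{eq:P0}\\
\int|F|^2d\mu&\le B\,\big\|dF+2\pi i\tfrac jnF\alpha\big\|^2\qquad(1\le j<n).\label{eq:Pj}
\end{align}
Then $n\le C_GB^G$, where $C_G$ depends only on $G$.
\end{proposition}

On a fixed surface this is a pigeonhole argument in the $2G$-dimensional torus of characters, as for abelian Cayley graphs \cite{FMT}.
The use of harmonic forms to estimate twisted eigenvalues is classical \cite{PS}, and so is the geometry of numbers on the Jacobian \cite{BS}.
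We need a constant that stays bounded when the surface degenerates, in the spirit of the bound of Yang and Yau \cite{YY}. The torus then has very long sides, and we shorten them with a cutoff function.

\begin{proof}
In this proof $C$ depends only on $G$.
The real harmonic forms with integer periods make up a lattice $\Lambda$ of rank $2G$. On it the intersection form $\int\beta\wedge\beta'=\langle*\beta,\beta'\rangle$ is integral and unimodular.
Choose a reduced basis $e_1,\dots,e_{2G}$ of $\Lambda$ \cite[Section 1]{LLL}. Its Gram--Schmidt vectors $\tilde e_k$ satisfy
\begin{equation}\label{eq:LLL}
\tilde e_k=e_k+\sum_{l<k}b_{kl}e_l,\qquad|b_{kl}|\le C,\qquad \|e_l\|\le C\|\tilde e_k\|\quad(l\le k).
\end{equation}
Put $\eta_k=\|e_k\|$, and let $\varphi_k:X\to\bR/\bZ$ satisfy $d\varphi_k=e_k$.

\paragraph{Step 1: concentration.}
For smooth $h$ on the circle, $h'(\varphi_k)|e_k|^2=d(h(\varphi_k)*e_k)$ has integral zero. Hence
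\begin{equation}\label{eq:push}
\varphi_k\text{ maps the measure }|e_k|^2\text{ to }\eta_k^2\text{ times Lebesgue measure.}
\end{equation}
Let $\nu_k$ be the image of $\mu$ under $\varphi_k$. It has no atoms, because the level sets of $\varphi_k$ have zero area. By \eqref{eq:P0} and \eqref{eq:push},
$\operatorname{Var}_{\nu_k}(h)\le B\eta_k^2\int|h'|^2$ for continuous piecewise linear $h$.

Divide the circle into $m=8G$ arcs of $\nu_k$-measure $1/m$.
Suppose that two nonadjacent arcs have length at least $3m^2B\eta_k^2$. Let $h$ rise linearly from $0$ to $1$ on one, fall back on the other, and be locally constant elsewhere. Then $m^{-2}\le\operatorname{Var}_{\nu_k}(h)\le\frac23m^{-2}$, which is impossible.
So some $m-2$ consecutive arcs are all shorter than this. Their union is an arc $A_k$ with
\[
\nu_k(A_k)=1-2/m,\qquad |A_k|\le s_k:=3m^3B\eta_k^2 .
\]

\paragraph{Step 2: the cutoff.}
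If $3s_k<1$, let $h_k$ equal $1$ on $A_k$, decrease linearly to $0$ at distance $s_k$ from $A_k$, and vanish elsewhere. If $3s_k\ge1$, let $h_k=1$. Put $\chi=\prod_kh_k\circ\varphi_k$.
By \eqref{eq:push} we have $B\|d(h_k\circ\varphi_k)\|^2\le2/(3m^3)$. Therefore
\begin{equation}\label{eq:chi}
\int\chi^2d\mu\ge1-\frac{4G}m=\frac12,\qquad B\|d\chi\|^2\le\frac18,\qquad \|\chi e_k\|^2\le\eta_k^2\min\{1,3s_k\}.
\end{equation}
Let $v_k=*\tilde e_k/\|\tilde e_k\|^2$. The Hodge star preserves pointwise norms, so \eqref{eq:LLL} and \eqref{eq:chi} give
\begin{equation}\label{eq:sides}
\|\chi v_k\|\le C\min\{1/\eta_k,\sqrt B\}.
\end{equation}

\paragraph{Step 3: the pigeonhole principle.}
Let $\beta$ be a real harmonic form. By unimodularity, adding an element of $\Lambda$ to $\beta$ can change the numbers $\langle*e_k,\beta\rangle$ by any prescribed integers.
Choosing these integers in the order $k=1,2,\dots$, we can achieve $|\langle*\tilde e_k,\beta\rangle|\le1/2$ for all $k$.
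So $\beta$ is congruent modulo $\Lambda$ to a point of the box $\{\sum_ky_kv_k:|y_k|\le1/2\}$.

Cut the $k$th side of the box into
\[
N_k=\big\lceil C'\min\{\sqrt B/\eta_k,\,B\}\big\rceil
\]
equal parts, where $C'$ is large and depends only on $G$.
Suppose that $n>\prod_kN_k$. Then two of the forms $\frac jn\alpha$, $0\le j<n$, are congruent to points of the same cell.
Taking their difference and using \eqref{eq:sides}, we find $1\le j<n$ and $e\in\Lambda$ with
\[
\tfrac jn\alpha=e+\beta,\qquad4\pi^2B\|\chi\beta\|^2\le1/8 .
\]
Write $e=d\varphi$ with $\varphi:X\to\bR/\bZ$, and take $F=\chi\exp(-2\pi i\varphi)$ in \eqref{eq:Pj}. This gives
\[
\tfrac12\le B\|d\chi+2\pi i\chi\beta\|^2=B\|d\chi\|^2+4\pi^2B\|\chi\beta\|^2\le\tfrac14,
\]
a contradiction. Hence $n\le\prod_kN_k$.

\paragraph{Step 4: counting the cells.}
The integer matrix $(\int e_k\wedge e_l)$ has nonzero Pfaffian. So the indices can be split into $G$ pairs $\{k,l\}$ with $1\le|\int e_k\wedge e_l|\le\eta_k\eta_l$.
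For such a pair, each of the two minima in $N_k$ and $N_l$ is at most $B$, and so is their product. Thus $N_kN_l\le CB$, and $n\le CB^G$.
\end{proof}

\section{Application to interval exchange maps}\label{sec:iet}

In this section we apply Proposition \ref{prop:surface} to a surface built from an interval exchange.

\subsection{The suspension surface}\label{sec:surface}

Let $\pi$ be a permutation of $\{1,\dots,d\}$, and let $\lambda\in\bR^d$ have positive entries with sum $1$.
Cut $[0,1)$ into consecutive half-open intervals $I_1,\dots,I_d$ of lengths $\lambda_1,\dots,\lambda_d$. The interval exchange $T=T_{\pi,\lambda}$ is
\[
T(x)=x+(\Omega\lambda)_a\quad(x\in I_a),\qquad(\Omega v)_a:=\sum_{\pi(b)<\pi(a)}v_b-\sum_{b<a}v_b .
\]
The matrix $\Omega$ is antisymmetric, and we denote its rank by $2g$.
We call $\pi$ \emph{irreducible} if $d\ge2$ and $\pi$ preserves none of the sets $\{1,\dots,k\}$ with $k<d$.

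Take the square $[0,1]^2$ with coordinates $(x,y)$. Glue its left side to its right side, and glue $(x,1)$ to $(Tx,0)$.
The result is a closed translation surface $X$. We call its genus $G$ the \emph{genus of $\pi$}.

To compute $G$, choose an interior point $x_a$ of each $I_a$. The $d$ straight segments from $(Tx_a,0)$ to $(x_a,1)$ and the circle $y=1/2$ are closed curves in $X$. They are dual to the edges of a cell decomposition with one face, so they generate the homology.
Two of the segments cross exactly when $\pi$ inverts their labels, and each crosses the circle once. With $\one=(1,\dots,1)^\top$ we obtain
\begin{equation}\label{eq:genus}
2G=\operatorname{rank}\begin{pmatrix}\Omega&\one\\-\one^\top&0\end{pmatrix},
\qquad\text{that is,}\qquad
G=\begin{cases}g&\text{if }\one\in\Omega\bR^d,\\ g+1&\text{otherwise.}\end{cases}
\end{equation}
In particular $1\le G\le\lceil d/2\rceil$. Note that $G$ can exceed the genus $g$ usually attached to $\pi$. The order-reversing permutations of three and of four symbols both have $G=2$.

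\subsection{A trade-off between mixing and linear response}

\begin{theorem}\label{thm:trade}
There is $c>0$, depending only on $G$ and $\rho$, such that every interval exchange of genus $G$ satisfies, for all $0<\ep\le1$,
\[
\max\{R_\ep,1/\gamma_\ep\}^{2G-1}\,R_\ep^{\,G-1}\ge c\,\ep^{-2G}
\qquad\text{and}\qquad
t_\ep\ge c\,\ep^{-\kappa(G)} .
\]
\end{theorem}

\begin{proof}
Let $s=(C_G+1)^2\max\{R_\ep,1/\gamma_\ep\}$, and define $n$ and $\ell$ as in Corollary \ref{cor:poincare}. Then $n>C_G$.
Give $X$ the complex structure in which $dx/\ell+i\,dy/n$ is holomorphic. Let $\alpha=dy$, which is harmonic, and let $d\mu=dx\,dy$.

Let $F$ be Lipschitz on $X$, let $0\le j<n$, and put $z=e^{2\pi ij/n}$. On the square define $\Phi(x,y)=e^{2\pi ijy/n}F(x,y)$.
This function is continuous on the closed square, has square-integrable first derivatives, and satisfies $\Phi(x,1)=z\Phi(Tx,0)$. Moreover
\[
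\ell n\,\big\|dF+2\pi i\tfrac jnF\alpha\big\|^2=\ell^2\|\Phi_x\|^2+n^2\|\Phi_y\|^2,
\]
where the norms on the right are in $L^2([0,1]^2)$.
Put $f(x)=\int_0^1\Phi(x,y)\,dy$. Then $\|f'\|\le\|\Phi_x\|$, and $\|f-\Phi(\cdot,y)\|\le\|\Phi_y\|$ for each $y\in[0,1]$.
Taking $y=0$ and $y=1$ gives $\|f-zf\circ T\|\le2\|\Phi_y\|$. Hence
\[
Q_z(f)+\|\Phi-f\|^2\le5\ell n\,\big\|dF+2\pi i\tfrac jnF\alpha\big\|^2 .
\]
By Corollary \ref{cor:poincare}, the hypotheses \eqref{eq:P0} and \eqref{eq:Pj} hold with $B=\max\{1,C\ell n\}$.

Proposition \ref{prop:surface} gives $n\le C_GB^G$. Since $n>C_G$, we have $B>1$. Therefore
\[
\sqrt{R_\ep s}\le n\le C(\ell n)^G\le C\big(\ep s\sqrt{R_\ep}\big)^G .
\]
Squaring gives the first inequality. By Lemma \ref{lem:times}, its left side is at most $(2t_\ep)^{3G-2}$, which gives the second.
\end{proof}

\section{Optimal mixing: the least mixing time and maps attaining its order}\label{sec:optimal}

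We now show that the bound on $t_\ep$ in Theorem \ref{thm:trade} is sharp for every irreducible permutation.

\subsection{The optimisation problems}

In the first problem only the lengths may be changed, and perhaps only slightly. In the second the only constraint is the number of cuts.

\begin{problem}\label{prob:local}
Given $\ep$, an irreducible permutation $\pi$ and a nonempty open subset $\cU$ of the simplex of lengths, minimise $t_\ep(T_{\pi,\lambda})$ over $\lambda\in\cU$.
\end{problem}

\begin{problem}\label{prob:global}
Given $\ep$ and $d\ge1$, minimise $t_\ep(T)$ over all exchanges $T$ of at most $d$ intervals.
\end{problem}

Our main result is the following.

\begin{theorem}\label{thm:main}
In Problem \ref{prob:local} let $G$ be the genus of $\pi$, and in Problem \ref{prob:global} let $G=\lceil d/2\rceil$.
In both problems the minimum $t^*_\ep$ satisfies
\[
c\,\ep^{-2G/(3G-2)}\le t_\ep^*\le C\,\ep^{-2G/(3G-2)}\qquad(0<\ep\le1),
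\]
and the upper bound is achieved by a map with rational lengths.
The constant $c$ depends only on $G$ and $\rho$. The constant $C$ depends only on $\rho$ and on $(\pi,\cU)$, respectively $d$.
\end{theorem}

Since $\kappa$ is decreasing, the lower bounds follow from Theorem \ref{thm:trade}.
If $G=1$, or if $\ep$ is bounded away from $0$, the upper bounds follow from $t_\ep\le C\ep^{-2}$.
In the rest of this section we assume that $G\ge2$ and prove the upper bounds for small $\ep$.

\subsection{A criterion for periodic maps}

Let $\pi$ be irreducible, and suppose that all the lengths are multiples of $1/M$.
Then $T$ permutes the \emph{cells} $\Delta_j=[j/M,(j+1)/M)$, $0\le j<M$, say $T\Delta_j=\Delta_{\sigma(j)}$. Let $p_1,p_2,\dots$ be the lengths of the cycles of $\sigma$.

The mechanism of mixing is as follows. The noise carries a point across a cell, and so from one cycle to another, in about $(\ep M)^{-2}$ steps.
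If $G$ of the periods are as far from resonance as integers of size $M$ can be, no oscillation stays coherent on all cycles for more than about $M^{G/(G-1)}$ steps.
Equating the two times gives $\ep^{-\kappa(G)}$.

Let $S$ be the set of endpoints of the intervals $I_a$. Let $S'$ be the set of endpoints of the intervals $T(I_a)$, other than $0$ and $1$.
If two cells meet at a point $y\notin S$, their images meet at $Ty$.
The points $j/M$ with $0<j<M$ are therefore partitioned into orbit segments of two kinds, which we call \emph{seams}.
A \emph{closed} seam is a periodic orbit that avoids $S$. An \emph{open} seam runs from a point of $S'$ to the first point of its orbit that lies in $S$.
Along a seam, two neighbouring cells travel side by side.

\begin{proposition}\label{prop:criterion}
Let $c_0>0$, and let $b\ge2$ and $G\ge2$ be integers. Suppose that:
\begin{enumerate}
\item[(B1)] $c_0b^{G-1}\le M\le b^{G-1}/c_0$, and every open seam has at least $c_0M$ points;
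\item[(B2)] for some integer $1\le k\le1/c_0$, each of $k,kb,\dots,kb^{G-1}$ is an integer combination of the periods $p_i$, with coefficients at most $1/c_0$ in modulus.
\end{enumerate}
If $b=\lceil\ep^{-2/(3G-2)}\rceil$, then $t_\ep(T)\le C\ep^{-\kappa(G)}$, where $C$ depends only on $c_0$, $G$ and $\rho$.
\end{proposition}

\begin{proof}
We first check that every cycle has length at least $c_0M$.
If the left endpoints of the cells of a cycle avoid $S$, then the cells immediately to their left form a cycle of the same length.
Moving left in this way, we reach a cycle whose left endpoints meet $S$. These endpoints then include a point of $S'$, because $T0\in S'$ by irreducibility. So they include a whole open seam.
Hence there are at most $1/c_0$ cycles, and every seam, open or closed, has at least $c_0M$ points.

Put $\tau=b^G\asymp\ep^{-\kappa(G)}$, so that $\ep M\sqrt\tau\asymp1$.
Let $f\in V$ with $\|f\|=1$, let $z=e^{2\pi i\theta}$, and put $r=f-zPf$.
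We suppose that $\|r\|\le\delta^2/\tau$ for a small constant $\delta>0$ and derive a contradiction. The result then follows from Lemma \ref{lem:wei}.

\paragraph{Step 1: reduction to the cells.}
Let $F=Kf$. By Lemma \ref{lem:energy},
\[
\cE(f)\le2\delta^2/\tau,\qquad\|f-F\|\le C\delta,\qquad\|F'\|\le CM\delta .
\]
Let $\psi_j=2\sin^2(\pi Mx)$ on $\Delta_j$ and $\psi_j=0$ elsewhere, and put $a_j=M\int F\psi_j$.
We identify a vector $a\in\bC^M$ with the step function equal to $a_j$ on $\Delta_j$. The Poincar\'e inequality on single cells and on pairs of cells gives
\begin{equation}\label{eq:cells}
\|f-a\|\le C\delta,\qquad\frac1M\sum_{j=1}^{M-1}|a_j-a_{j-1}|^2\le C\delta^2 .
\end{equation}
Next, $F-zF\circ T=r+F-f$. For $v\in\bC^M$ put $\Psi=\sum_jv_j\psi_j$. Then $\|\Psi\|\le C\|v\|$ and $\|\Psi'\|\le CM\|v\|$, and Lemma \ref{lem:energy} gives
\[
|\langle a-z\,a\circ\sigma,v\rangle|=|\langle r+F-f,\Psi\rangle|\le C\Big(\frac{\delta^2}\tau+\frac{\ep M\delta}{\sqrt\tau}\Big)\|v\| .
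\]
Thus $\|a-z\,a\circ\sigma\|\le C\delta/\tau$.

\paragraph{Step 2: every cycle is resonant.}
On the $i$th cycle, the unitary operator $a\mapsto a\circ\sigma$ has the $p_i$th roots of unity as simple eigenvalues.
Call an eigenvalue $\zeta$ \emph{resonant} if $|1-z\zeta|\le\sqrt\delta/\tau$. Since $p_i\le M\le C\tau$, each cycle has at most one resonant eigenvalue $\zeta_i$.
Let $u$ be the orthogonal projection of $a$ onto the span of the resonant eigenvectors. Then $\|a-u\|\le C\sqrt\delta$, and so
\begin{equation}\label{eq:u}
\|f-u\|\le C\sqrt\delta,\qquad\frac1M\sum_{j=1}^{M-1}|u_j-u_{j-1}|^2\le C\delta .
\end{equation}
The modulus of $u$ is constant on each cycle, so $|u_j|-|u_{j-1}|$ is constant along each seam.
Seams have at least $c_0M$ points, so this difference is $O(\sqrt\delta)$ for every $j$.
As $|u|$ takes at most $1/c_0$ values and $\|u\|=1+O(\sqrt\delta)$, we get $|u_j|=1+O(\sqrt\delta)$ for every $j$.
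In particular, every cycle has a resonant eigenvalue.

\paragraph{Step 3: the resonant eigenvalues coincide.}
Write $|x|_\bZ$ for the distance from $x$ to $\bZ$. Resonance gives $|\theta p_i|_\bZ\le M\sqrt\delta/\tau\le C\sqrt\delta/b$ for all $i$.
By (B2), $|k\theta b^l|_\bZ\le C\sqrt\delta/b$ for $0\le l\le G-1$.
If $|x|_\bZ\le1/(2b)$, then $|bx|_\bZ=b|x|_\bZ$. It follows that
\[
|k\theta|_\bZ=b^{1-G}|k\theta b^{G-1}|_\bZ\le C\sqrt\delta/\tau .
\]
Hence $|1-\zeta_i^k|\le C\sqrt\delta/\tau$. Since $\zeta_i^k$ is a $p_i$th root of unity, this forces $\zeta_i^k=1$.
The $\zeta_i$ are therefore $k$th roots of unity within $2\sqrt\delta$ of each other, so they all equal one number $\zeta$.

\paragraph{Step 4: conclusion.}
Now $u\circ\sigma=\zeta u$. So $|u_j-u_{j-1}|$ is constant along each seam, and by \eqref{eq:u} it is $O(\sqrt\delta)$ for every $j$.
Also, $u$ takes at most $k$ values on each cycle, hence at most $c_0^{-2}$ values in all.
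So $u$ is uniformly within $O(\sqrt\delta)$ of a constant. By \eqref{eq:u}, this is impossible for a unit vector $f\in V$ when $\delta$ is small.
\end{proof}

\subsection{Explicit formulae for maps of optimal order}

We now prove the upper bound for Problem \ref{prob:global}, using $2G-1\le d$ intervals.
Let $b=\lceil\ep^{-2/(3G-2)}\rceil$ and
\[
p_i=b^{G-1}+b^i\quad(1\le i\le G-2),\qquad p_{G-1}=b^{G-1}.
\]
Put $n_0=0$, $\ n_i=p_1+\dots+p_i$ and $M=2n_{G-1}+1$. Define
\begin{equation}\label{eq:explicit}
\sigma(j)=\begin{cases}
2n_{i-1}+1&\text{if }j=2n_i-1\text{ with }1\le i\le G-1,\\
0&\text{if }j=M-1,\\
j+2&\text{otherwise.}
\end{cases}
\end{equation}
The corresponding map exchanges $G$ single cells and $G-1$ long intervals. It sends the last interval to the first place, so its permutation is irreducible.

The odd cells form $G-1$ cycles, of lengths $p_1,\dots,p_{G-1}$. The even cells form one cycle, of length $1+p_1+\dots+p_{G-1}$. So (B2) holds with $k=1$.
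In units of $1/M$, the open seams run in steps of $2$ from $2n_{i-1}+1$ to $2n_i-1$ and from $2n_{i-1}+2$ to $2n_i$. Each has $p_i$ points, so (B1) holds.
Here $c_0$ depends only on $G$, and Proposition \ref{prop:criterion} gives $t_\ep\le C\ep^{-\kappa(G)}$.

\begin{remark}
For $G=2$, the map \eqref{eq:explicit} reverses the order of three intervals of lengths $1-2w$, $w$, $w$, where $w=1/(2\lceil\ep^{-1/2}\rceil+1)$.
Its mixing time has order $\ep^{-1}$. No exchange of three or four intervals is faster by more than a constant factor.
\end{remark}

\subsection{Optimal perturbations of the lengths}

The upper bound for Problem \ref{prob:local} follows from Proposition \ref{prop:criterion} and the next result. This completes the proof of Theorem \ref{thm:main}.

\begin{proposition}\label{prop:dense}
Let $\pi$ be irreducible of genus $G\ge2$, and let $\cU$ be a nonempty open set of lengths.
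There is $c_0>0$ such that, for every sufficiently large integer $b$, there are $M$ and $\lambda\in\cU\cap M^{-1}\bZ^d$ for which $T_{\pi,\lambda}$ satisfies {\rm(B1)} and {\rm(B2)}.
\end{proposition}

\begin{proof}
See Appendix \ref{apx:dense}.
\end{proof}

All maps of optimal order, not only the ones constructed here, have the following properties.

\begin{corollary}
Let $G\ge2$. For each $\ep$ let $T_\ep$ be an interval exchange of genus $G$, and suppose that $t_\ep(T_\ep)=O(\ep^{-\kappa(G)})$. Then
\[
R_\ep\asymp\ep^{-\kappa(G)},\qquad\gamma_\ep\ge c\,\ep^{\kappa(G)},\qquad
c\,\ep^{-\kappa(G)}\le t^{\rm TV}_\ep\le C\ep^{-\kappa(G)}\log(2/\ep).
\]
\end{corollary}

\begin{proof}
Theorem \ref{thm:trade} gives $R_\ep^{G-1}\ge c\,\ep^{-2G}t_\ep^{1-2G}\ge c\,\ep^{-(G-1)\kappa(G)}$. The other bounds follow from Lemma \ref{lem:times} and $t_\ep\asymp\ep^{-\kappa(G)}$.
\end{proof}

\section{Applications to typical and self-similar maps}\label{sec:typical}

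In this section we keep the map fixed and let $\ep\to0$.
We show that a typical map has a small response norm. By Theorem \ref{thm:trade}, this forces it to mix slowly.

\subsection{Typical interval exchange maps}

\begin{lemma}\label{lem:towers}
Let $N=\ep^{-2/3}$ and $\Gamma\ge1$. Let $J$ be an interval, partitioned into intervals $J_a$ with $(\Gamma N)^{-1}\le|J_a|\le\Gamma/N$.
Suppose that the sets $T^jJ_a$, $0\le j<h_a$, are intervals that partition $[0,1)$, and that $T$ is a translation on each of them.
Suppose also that $T^jJ$ is an interval for $0\le j<n_0$, where $N/\Gamma\le n_0\le\min_ah_a$.
Then $R_\ep\le C\Gamma^4\ep^{-2/3}$, where $C$ depends only on $\rho$.
\end{lemma}

\begin{proof}
Let $f\in V$ with $\|f\|=1$. Put $r=f-Pf$, $F=Kf$ and $\delta^2=N\|r\|$. We must show that $\delta\ge c\,\Gamma^{-2}$, and we may assume that $\delta\le1/2$.
By Lemma \ref{lem:energy}, $\cE(f)\le2\delta^2/N$ and $\|F'\|\le CN\delta$.

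Let $\psi_{a,j}$ be the symmetric tent function of integral $1$ supported on $T^jJ_a$, and put $m_{a,j}=\int F\psi_{a,j}$.
For $0\le j<j'<h_a$, the function $\Psi=\sum_{j\le l<j'}\psi_{a,l}$ satisfies $\|\Psi\|\le C\Gamma N$ and $\|\Psi'\|\le C\Gamma^2N^2$.
Since $F-F\circ T=r+F-f$, Lemma \ref{lem:energy} gives
\[
|m_{a,j}-m_{a,j'}|=|\langle r+F-f,\Psi\rangle|\le C\Gamma\delta^2+C\ep\,\delta N^{-1/2}\,\Gamma^2N^2\le C\Gamma^2\delta .
\]
The intervals $T^jJ$, $0\le j<n_0$, are disjoint. So on one of them the oscillation of $F$ is at most $\|F'\|/n_0\le C\Gamma\delta$, and this interval contains $T^jJ_a$ for every $a$.
Hence all the numbers $m_{a,j}$ are within $C\Gamma^2\delta$ of one constant.
By the Poincar\'e inequality on each $T^jJ_a$, the function $F$ is within $C\Gamma^2\delta$ of that constant in $L^2$.
But $F\in V$ and $\|F\|\ge1-\|r\|\ge3/4$, so $\delta\ge c\,\Gamma^{-2}$.
\end{proof}

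An interval exchange is of \emph{periodic type} if its Rauzy--Veech induction is periodic up to scale, with a positive period matrix \cite{SU}.

\begin{theorem}\label{thm:typical}
Let $\pi$ be irreducible of genus $G$, and put
\[
\kappa_*(G)=\frac{4G+2}{6G-3}=\kappa(G)+\frac{4(G-1)}{(6G-3)(3G-2)} .
\]
For Lebesgue almost every $\lambda$, the map $T_{\pi,\lambda}$ satisfies $\gamma_\ep\le\ep^{\kappa_*(G)-o(1)}$ and $t_\ep\ge\ep^{-\kappa_*(G)+o(1)}$ as $\ep\to0$.
If $T_{\pi,\lambda}$ is of periodic type, then $\gamma_\ep\le C\ep^{\kappa_*(G)}$ and $t_\ep\ge c\,\ep^{-\kappa_*(G)}$, with constants depending on the map and on $\rho$.
\end{theorem}

\begin{proof}
Rauzy--Veech induction gives intervals $J^{(k)}=[0,\ell_k)$ with $\ell_k/2\le\ell_{k+1}<\ell_k$ and $\ell_k\to0$. Each is partitioned into intervals $J_a^{(k)}$, the bases of towers of heights $h^{(k)}_a$ that partition $[0,1)$.

Almost every $\lambda$ satisfies condition (a) in the definition of Roth type \cite{MMY}. As a consequence, there are induction times $k_1<k_2<\cdots$ such that the matrix from time $k_i$ to time $k_{i+1}$ is positive and has norm $A_i^{o(1)}$, where $A_i$ is the norm of the matrix from time $0$ to time $k_i$.
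At time $k_i$, the ratio of any two widths and the ratio of any two heights are therefore $A_i^{o(1)}$.
We have $\sum_a|J^{(k)}_a|h_a^{(k)}=1$, and the extreme widths and heights are monotone in $k$. It follows that
\begin{equation}\label{eq:balanced}
|J_a^{(k)}|=\ell_k^{1+o(1)},\qquad h_a^{(k)}=\ell_k^{-1+o(1)}\qquad(k\to\infty).
\end{equation}
For periodic type, \eqref{eq:balanced} holds with bounded factors in place of $\ell_k^{o(1)}$.

Let $k$ be the first index with $\ell_k\le\ep^{2/3}$, and let $k'$ be the last index with $\min_a|J^{(k')}_a|\ge\ell_k$.
Then $J^{(k)}$ lies in the leftmost interval of level $k'$. So $T^jJ^{(k)}$ is an interval for $0\le j<n_0:=\min_ah_a^{(k')}$.
By \eqref{eq:balanced}, Lemma \ref{lem:towers} applies with $\Gamma=\ep^{-o(1)}$, and with bounded $\Gamma$ for periodic type.
Inserting $R_\ep\le C\Gamma^4\ep^{-2/3}$ into Theorem \ref{thm:trade} gives
\[
\max\{R_\ep,1/\gamma_\ep\}\ge c\,\Gamma^{-2}\ep^{-\kappa_*(G)} .
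\]
Since $\kappa_*(G)>2/3$, the maximum equals $1/\gamma_\ep$ for small $\ep$. Finally, $t_\ep\ge1/(2\gamma_\ep)$.
\end{proof}

\subsection{The Sinai--Ulcigrai map}

The map in \cite[Section 8.2]{AFG} reverses the order of four intervals. Its lengths form the normalised Perron eigenvector of
\[
\begin{pmatrix}13&37&77&47\\10&30&60&37\\3&10&24&14\\4&10&19&12\end{pmatrix}.
\]
It is weakly mixing and of periodic type \cite{SU}, and $G=2$.
The noise used there has $\rho(s)$ proportional to $\exp(-1/(1-s^2))$ on $(-1,1)$, which satisfies our assumptions.
Theorem \ref{thm:typical} gives
\[
\gamma_\ep\le C\ep^{10/9},\qquad t_\ep\ge c\,\ep^{-10/9}.
\]
By Theorem \ref{thm:main} and Lemma \ref{lem:times}, any fixed neighbourhood of its length vector contains, for each $\ep$, lengths with $t_\ep\le C\ep^{-1}$ and $\gamma_\ep\ge c\,\ep$.
So moving the three cut points slightly improves both the mixing time and the spectral gap by a factor of at least $c\,\ep^{-1/9}$, where $c$ depends on the neighbourhood.
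No choice of the cut points gives a mixing time of smaller order than $\ep^{-1}$.

\appendix

\section{Proof of Proposition \ref{prop:eig}}\label{apx:eig}

Write $R=R_\ep$, $\ A=\Id-zP$ and $q(u)=\operatorname{Re}\langle Au,u\rangle$. Expanding $\|Au\|^2$ and $\|A^*u\|^2$ gives
\begin{equation}\label{eq:q}
2q(u)=\cE(u)+\|Au\|^2=\cE(Uu)+\|A^*u\|^2 .
\end{equation}
We first use the positivity of $P$ to show that each frequency carries at most one slow mode.

\begin{lemma}\label{lem:one}
There is no two-dimensional subspace of $L^2$ on which $\|Au\|\le10^{-4}\|u\|/R$.
\end{lemma}

\begin{proof}
Let $u$ be a unit vector with $\|Au\|\le10^{-4}/R$. Pointwise, $|u|\le P^j|u|+|u-z^jP^ju|$, and the last term has norm at most $j\|Au\|$.
Average over $0\le j<N$, where $N=\lceil100R\rceil\le101R$.
On $V$, the operator $N^{-1}\sum_{j<N}P^j=N^{-1}(\Id-P^N)(\Id-P)^{-1}$ has norm at most $2R/N$. So
\[
1=\|u\|\le\int|u|+2R/N+N\|Au\|,\qquad\text{and hence}\qquad\int|u|\ge0.96 .
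\]
Now let $u_1,u_2$ be orthonormal, and let $(a_1,a_2)$ be uniformly distributed on the unit sphere of $\bC^2$. Then $|a_1|^2$ is uniform on $[0,1]$, so
\[
\mathbb E\int|a_1u_1+a_2u_2|=\tfrac23\int(|u_1|^2+|u_2|^2)^{1/2}\le\tfrac23\sqrt2<0.95 .
\]
Thus some unit vector in the span of $u_1,u_2$ has $\int|u|<0.96$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:eig}]
\emph{Regularisation.}
Put $f_1=(\Id+RA)^{-1}f$ and $v=f-f_1$. Then $v=RAf_1$ and $v+RAv=RAf$.
We have $Af=(f-zf\circ T)+zU^{-1}(f-Kf)$. Since $K$ is self-adjoint, Lemma \ref{lem:energy} and \eqref{eq:q} give
\begin{align*}
\|v\|^2+Rq(v)=R\operatorname{Re}\langle Af,v\rangle
&\le R\|f-zf\circ T\|\,\|v\|+CR\,\ep\|f'\|\,\cE(Uv)^{1/2}\\
&\le C\sqrt D\,\big(\|v\|^2+Rq(v)\big)^{1/2}.
\end{align*}
So $\|v\|^2+Rq(v)\le CD$. Also $\cE(f_1)\le2\cE(f)+2\cE(v)\le CD/R$. Using \eqref{eq:q} and $R\ge1$, we obtain
\begin{equation}\label{eq:f1}
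\|f-f_1\|\le C\sqrt D,\qquad\|Af_1\|\le C\sqrt D/R,\qquad q(f_1)\le CD/R .
\end{equation}
If $z=1$, then $\|f_1-\int f_1\|\le R\|Af_1\|\le C\sqrt D$. This proves (i).

\emph{Reduction to one dimension.}
Assume now that $\|f\|=1$ and that $D$ is small. Put $h=f_1/\|f_1\|$ and $R'=2\cdot10^4R$. By \eqref{eq:f1}, for $\delta=C\sqrt D/R$ with a suitable $C$,
\[
\|Ah\|\le\delta,\qquad q(h)\le R'\delta^2,\qquad R'\delta\le1/20 .
\]
Every $u\perp h$ satisfies $\|u\|\le R'\|Au\|$, since otherwise the span of $h$ and $u$ would contradict Lemma \ref{lem:one}.
The Hermitian form $\frac12(\langle Au,u'\rangle+\langle u,Au'\rangle)$ is nonnegative. Its Cauchy--Schwarz inequality gives, for $u\perp h$,
\begin{equation}\label{eq:off}
|\langle Au,h\rangle|\le\delta\|u\|+2\sqrt{q(u)q(h)}\le3R'\delta\,\|Au\| .
\end{equation}
Let $\Pi_\perp$ be the orthogonal projection onto $h^\perp$. For $|\xi|\le2\delta$ and $u\perp h$,
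\[
\|(\Pi_\perp A-\xi)u\|\ge(1-5R'\delta)\|Au\|\ge\tfrac12\|Au\|\ge\|u\|/(2R').
\]
So $\Pi_\perp A-\xi$ is injective on $h^\perp$. It is a compact perturbation of $(1-\xi)\Id$, and is therefore invertible there.
Put $u_\xi=-(\Pi_\perp A-\xi)^{-1}\Pi_\perp Ah$. This vector depends continuously on $\xi$, and $\|Au_\xi\|\le2\delta$.

\emph{The eigenvalue.}
The equation $A(h+u_\xi)=\xi(h+u_\xi)$ holds if and only if
\[
\xi=\langle Ah,h\rangle+\langle Au_\xi,h\rangle .
\]
By \eqref{eq:off}, the last term has modulus at most $6R'\delta^2\le\delta$. So the right side maps the disc $|\xi|\le2\delta$ continuously into itself, and it has a fixed point $\xi$ by Brouwer's theorem.
This point satisfies $\operatorname{Re}\xi\le q(h)+6R'\delta^2\le CD/R$.
Then $\zeta=\bar z(1-\xi)$ is an eigenvalue of $P$, with $|\zeta-\bar z|\le2\delta$ and $1-|\zeta|\le\operatorname{Re}\xi$. This proves (ii).
\end{proof}

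\section{Proof of Proposition \ref{prop:dense}}\label{apx:dense}

In this appendix lengths are not normalised. We write $T_\lambda$ for the exchange of $[0,\sum_a\lambda_a)$ with permutation $\pi$, and we replace $\cU$ by the open cone that it generates.
We use two classical facts. If the entries of $\lambda$ are rationally independent, then $T_\lambda$ is minimal and no forward orbit of a point of $S'$ meets $S$ \cite{Ke}. For almost every $\lambda$, the map is also uniquely ergodic \cite{Ma,Ve}.

The \emph{class} of an orbit segment $x,\dots,T^{q-1}x$ is the vector $e\in\bZ^d$ that counts its visits to each $I_a$.
Let $m$ be a finite invariant measure, and put $v_a=m(I_a)$. For $x\in I_a$ we have $m[0,Tx)-m[0,x)=(\Omega v)_a$. Summing along the segment gives
\begin{equation}\label{eq:flux}
m[0,T^qx)-m[0,x)=\langle e,\Omega v\rangle .
\end{equation}

A \emph{periodic class} of $\lambda$ is the class, over one period, of a periodic orbit of $T_\lambda$ that avoids $S$. Let $W(\lambda)$ be the span of the periodic classes.
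For a subspace $W\subset\bR^d$, put $W^\Omega=(\Omega W)^\perp$. We record four properties.
\begin{enumerate}
\item[(P1)] $W(\lambda)\subset W(\lambda)^\Omega$. This is \eqref{eq:flux} for one periodic orbit and the counting measure of another.
\item[(P2)] If $\lambda$ is rational, its periodic classes are those of the cycles of cells. There are finitely many, and $\lambda$ is a combination of them with positive rational coefficients.
\item[(P3)] If $e$ is a periodic class of $\lambda$ and $\langle e,\Omega v\rangle=0$, then $e$ is a periodic class of $\lambda+tv$ for small $t$. Indeed, the orbit keeps its itinerary for one period and returns displaced by $t\langle e,\Omega v\rangle=0$.
\item[(P4)] Let $e_1,\dots,e_r$ be distinct periodic classes of one vector, and let $w_i>0$. If $\sum_iw_ie_i$ has positive entries, then its periodic classes are exactly $e_1,\dots,e_r$. To see this, replace each point of the $i$th orbit by an interval of length $w_i$ and discard all other points.
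\end{enumerate}
We call $W$ \emph{maximal} if $W=W^\Omega$. In that case $\ker\Omega\subset W$, $\ W^\perp=\Omega W$, $\ \dim\Omega W=g$ and $\dim W=d-g$.
The first part of the next lemma is close to the density of Lagrangian foliations proved by Forni \cite{Fo}.

\begin{lemma}\label{lem:maximal}
Every nonempty open set of length vectors contains a rational $\lambda$ for which $W(\lambda)$ is maximal.
If a maximal subspace $W'$ is given, we can also arrange that $W(\lambda)+W'=\bR^d$.
\end{lemma}

\begin{proof}
Let $\lambda$ be rational and $W=W(\lambda)$. If $W$ is not maximal, choose a rational $v\in W^\Omega\setminus W$.
For small rational $t\ne0$, the space $W(\lambda+tv)$ contains $W$ by (P3) and contains $\lambda+tv\notin W$ by (P2).
After finitely many such steps we reach a maximal space that contains $W$. This proves the first claim.

For the second claim, it now suffices to find a rational $\lambda$ in the open set with $W(\lambda)+W'=\bR^d$.
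Since $g\ge1$, the subspace $W'$ is proper. Choose $\lambda_0\notin W'$ in the open set, with rationally independent entries and with $T_{\lambda_0}$ uniquely ergodic.
The letter frequencies in the itineraries of length $n$ of $T_{\lambda_0}$ converge uniformly to the normalised lengths as $n\to\infty$.
For fixed $n$, all nearby maps have the same itineraries of length $n$, because no orbit of $T_{\lambda_0}$ joins $S'$ to $S$.
So a periodic class of a rational vector close to $\lambda_0$ has direction close to that of $\lambda_0$.
By (P4), a suitable rational multiple $\lambda$ of this class lies in the open set and has $W(\lambda)=\bR\lambda$, with $\lambda\notin W'$.

Suppose inductively that $\lambda$ is rational and that $W=W(\lambda)$ satisfies $W\cap W'=0$ and $\dim W=r<g$.
Since $W'$ is maximal, no nonzero v$\in W$ satisfies $\langle v,\Omega W'\rangle=0$. Hence $\dim W^\Omega=d-r$ and $\dim(W'\cap W^\Omega)=d-g-r$.
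By (P1), the space $(W+W')\cap W^\Omega=W+(W'\cap W^\Omega)$ has dimension $d-g<d-r$. So there is a rational $v\in W^\Omega\setminus(W+W')$.
For small rational $t\ne0$, the vector $\lambda+tv$ has all the periodic classes of $\lambda$, and by (P2) it has one more class $e\notin W+W'$.
By (P4), $W(\lambda+t'e)=W+\bR e$ for small rational $t'>0$. This space still meets $W'$ only in $0$.
We continue until $r=g$, when $W+W'=\bR^d$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dense}]
We lengthen the cycles of one periodic map by twisting them along the periodic orbits of another.

\emph{Step 1: the two periodic maps.}
Choose a rational $\lambda'\in\cU$ with $W'=W(\lambda')$ maximal. Let $e'_1,\dots,e'_r$ be its periodic classes. For each $j$, let $x_j$ be a rational point of a periodic orbit that has class $e_j'$ and avoids $S$, and let $q_j$ be its period.

For $\lambda$ near $\lambda'$, the points $T_\lambda^lx_j$ $(0\le l<q_j,\ 1\le j\le r)$ are distinct, avoid $S$, and form segments with the same classes $e_j'$. Also
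\[
T_\lambda^{q_j}x_j=x_j+\beta_j,\qquad\beta_j=\langle e_j',\Omega\lambda\rangle .
\]
The closed intervals $J_j$ with endpoints $x_j$ and $x_j+\beta_j$ are short. So they are disjoint, avoid $S$, and contain none of the other points $T^l_\lambda x_i$.

If such a $\lambda$ has rationally independent entries, then all $\beta_j$ are nonzero, and the orbit of every point of $S'$ enters the interior of $J_1$ before meeting $S$.
These conditions persist on an open set. By Lemma \ref{lem:maximal}, we can fix a rational $\lambda$ that satisfies all of them and for which $W=W(\lambda)$ is maximal and $W+W'=\bR^d$.

Rescale so that $\lambda$ and the $x_j$ are integral. Then $T=T_\lambda$ permutes unit cells. Let $e_1,\dots,e_{k_0}$ be the classes of its cycles; they span $W$.
Apply \eqref{eq:flux} to Lebesgue measure on the cells of the $i$th cycle. It shows that this cycle has exactly $\operatorname{sgn}(\beta_j)\langle e_j',\Omega e_i\rangle$ cells in $J_j$.

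\emph{Step 2: twisting.}
For a vector $s\in\bZ^r$ with positive entries, put
\[
\lambda(s)=\lambda+\sum_js_j|\beta_j|\,e_j' .
\]
The map $T_{\lambda(s)}$ is obtained from $T$ as follows. At each point $T^lx_j$, $0\le l<q_j$, insert a block of $s_j|\beta_j|$ new cells into the domain. Insert its image into the range at $T^{l+1}x_j$.
The insertions in the domain and in the range are at the same places, except at the two ends of each $J_j$.

Suppose that $\beta_j>0$; the other case is symmetric. At $J_j$ the domain then reads (block, $J_j$), while the range reads ($J_j$, block).
A cell that formerly arrived in $J_j$ now arrives among the first $\beta_j$ cells of the block. Every $q_j$ steps it advances by $\beta_j$. After $s_jq_j$ steps it reaches its former destination in $J_j$, and it then continues as before.
These detours visit each new cell exactly once.

So $T_{\lambda(s)}$ again has $k_0$ cycles. The vector of their periods is
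\[
p(s)=p(0)+Es,\qquad p_i(0)=\langle e_i,\one\rangle,\qquad E_{ij}=q_j\operatorname{sgn}(\beta_j)\langle e_j',\Omega e_i\rangle .
\]
All insertions are at interior points of the intervals $I_a$ and $T(I_a)$, so the first cells of these intervals are old cells.
By the choice of $\lambda$, every open seam of $T_{\lambda(s)}$ therefore contains a full detour at $J_1$. It has at least $s_1$ points.

\emph{Step 3: the span of the period vectors.}
The linear map $\Theta(v)=(\langle e_i,v\rangle)_i$ has kernel $W^\perp=\Omega W$, which is a $g$-dimensional subspace of $\Omega\bR^d$.
Since $W+W'=\bR^d$, the range of $E$ is $\Theta(\Omega W')=\Theta(\Omega\bR^d)$, and it has dimension $g$.
The vector $p(0)=\Theta(\one)$ lies in this range exactly when $\one\in\Omega\bR^d$.
By \eqref{eq:genus}, $p(0)$ and the range of $E$ together span a space of dimension $G$.

\emph{Step 4: the choice of twists.}
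By (P2), there is an integer vector $s^{(G-1)}$ with positive entries such that $\sum_js^{(G-1)}_j|\beta_j|e_j'$ is a positive multiple of $\lambda'$.
The entries of $Es^{(G-1)}$ have sum $\sum_js_j^{(G-1)}q_j|\beta_j|>0$, so $Es^{(G-1)}\neq0$.
By Step 3, we can choose integer vectors $s^{(0)},\dots,s^{(G-2)}$ such that
\[
v_0=p(0)+Es^{(0)},\qquad v_l=Es^{(l)}\quad(1\le l\le G-1)
\]
are linearly independent. Then there are an integer $k\ge1$ and integer vectors $y_l$ with $\langle y_l,v_l\rangle=k$ and $\langle y_l,v_{l'}\rangle=0$ for $l'\ne l$.

Put $s(b)=\sum_{l=0}^{G-1}b^ls^{(l)}$. For large $b$, every entry of $s(b)$ is positive and of order $b^{G-1}$, and so is the total number $M$ of cells. With Step 2 this gives (B1).
Since $p(s(b))=\sum_lb^lv_l$, we have $\langle y_l,p(s(b))\rangle=kb^l$ for $0\le l\le G-1$. This gives (B2). None of the constants depends on $b$.
Finally, the direction of $\lambda(s(b))$ tends to that of $\lambda'$, so $\lambda(s(b))/M\in\cU$ for large $b$.
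\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{APW} O.~Angel, Y.~Peres, and D.~B. Wilson. Card shuffling and Diophantine approximation. \emph{Ann. Appl. Probab.}, 18:1215--1231, 2008.
\bibitem{ADF} F.~Antown, D.~Dragi\v cevi\'c, and G.~Froyland. Optimal linear responses for Markov chains and stochastically perturbed dynamical systems. \emph{J. Stat. Phys.}, 170:1051--1087, 2018.
\bibitem{AFG} F.~Antown, G.~Froyland, and S.~Galatolo. Optimal linear response for Markov Hilbert--Schmidt integral operators and stochastic dynamical systems. arXiv:2101.09411, 2021.
\bibitem{ANK} P.~Ashwin, M.~Nicol, and N.~Kirkby. Acceleration of one-dimensional mixing by discontinuous mappings. \emph{Physica A}, 310:347--363, 2002.
\bibitem{AF} A.~Avila and G.~Forni. Weak mixing for interval exchange transformations and translation flows. \emph{Ann. of Math.}, 165:637--664, 2007.
\bibitem{AFS} A.~Avila, G.~Forni, and P.~Safaee. Quantitative weak mixing for interval exchange transformations. \emph{Geom. Funct. Anal.}, 33:1--56, 2023.
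\bibitem{BPS} L.~Boczkowski, Y.~Peres, and P.~Sousi. Sensitivity of mixing times in Eulerian digraphs. \emph{SIAM J. Discrete Math.}, 32:624--655, 2018.
\bibitem{BS} P.~Buser and P.~Sarnak. On the period matrix of a Riemann surface of large genus. \emph{Invent. Math.}, 117:27--56, 1994.
\bibitem{CKRZ} P.~Constantin, A.~Kiselev, L.~Ryzhik, and A.~Zlato\v s. Diffusion and mixing in fluid flow. \emph{Ann. of Math.}, 168:643--674, 2008.
\bibitem{FNW} A.~Fannjiang, S.~Nonnenmacher, and L.~Wo\l owski. Dissipation time and decay of correlations. \emph{Nonlinearity}, 17:1481--1508, 2004.
\bibitem{FeG} S.~Feng and B.~Gerencs\'er. Mixing on the cycle with constant size perturbation. arXiv:2411.07125, 2024.
\bibitem{FI} Y.~Feng and G.~Iyer. Dissipation enhancement by mixing. \emph{Nonlinearity}, 32:1810--1851, 2019.
\bibitem{Fo} G.~Forni. Deviation of ergodic averages for area-preserving flows on surfaces of higher genus. \emph{Ann. of Math.}, 155:1--103, 2002.
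\bibitem{FMT} J.~Friedman, R.~Murty, and J.-P. Tillich. Spectral estimates for abelian Cayley graphs. \emph{J. Combin. Theory Ser. B}, 96:111--121, 2006.
\bibitem{FGW} G.~Froyland, C.~Gonz\'alez-Tokman, and T.~M. Watson. Optimal mixing enhancement by local perturbation. \emph{SIAM Rev.}, 58:494--513, 2016.
\bibitem{Ka} A.~Katok. Interval exchange transformations and some special flows are not mixing. \emph{Israel J. Math.}, 35:301--310, 1980.
\bibitem{Ke} M.~Keane. Interval exchange transformations. \emph{Math. Z.}, 141:25--31, 1975.
\bibitem{KSW} H.~Kreczak, R.~Sturman, and M.~C.~T. Wilson. Deceleration of one-dimensional mixing by discontinuous mappings. \emph{Phys. Rev. E}, 96:053112, 2017.
\bibitem{KCOL} M.~K. Krotter, I.~C. Christov, J.~M. Ottino, and R.~M. Lueptow. Cutting and shuffling a line segment: mixing by interval exchange transformations. \emph{Internat. J. Bifur. Chaos}, 22:1230041, 2012.
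\bibitem{LLL} A.~K. Lenstra, H.~W. Lenstra, and L.~Lov\'asz. Factoring polynomials with rational coefficients. \emph{Math. Ann.}, 261:515--534, 1982.
\bibitem{LHL} D.~R. Lester, J.~Heyman, and T.~Le Borgne. Cutting, shuffling and diffusion as a coarsening process. arXiv:2610.35979, 2026.
\bibitem{MMY} S.~Marmi, P.~Moussa, and J.-C. Yoccoz. The cohomological equation for Roth-type interval exchange maps. \emph{J. Amer. Math. Soc.}, 18:823--872, 2005.
\bibitem{Ma} H.~Masur. Interval exchange transformations and measured foliations. \emph{Ann. of Math.}, 115:169--200, 1982.
\bibitem{PS} R.~Phillips and P.~Sarnak. Geodesics in homology classes. \emph{Duke Math. J.}, 55:287--297, 1987.
\bibitem{SU} Ya.~G. Sinai and C.~Ulcigrai. Weak mixing in interval exchange transformations of periodic type. \emph{Lett. Math. Phys.}, 74:111--133, 2005.
\bibitem{SUOL} L.~D. Smith, P.~B. Umbanhowar, J.~M. Ottino, and R.~M. Lueptow. Optimized mixing by cutting-and-shuffling. \emph{SIAM J. Appl. Dyn. Syst.}, 17:2544--2573, 2018.
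\bibitem{Ve} W.~A. Veech. Gauss measures for transformations on the space of interval exchange maps. \emph{Ann. of Math.}, 115:201--242, 1982.
\bibitem{WC} M.~Wang and I.~C. Christov. Cutting and shuffling with diffusion: evidence for cut-offs in interval exchange maps. \emph{Phys. Rev. E}, 98:022221, 2018.
\bibitem{Wei} D.~Wei. Diffusion and mixing in fluid flow via the resolvent estimate. \emph{Sci. China Math.}, 64:507--518, 2021.
\bibitem{YY} P.~C. Yang and S.-T. Yau. Eigenvalues of the Laplacian of compact Riemann surfaces and minimal submanifolds. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.}, 7:55--63, 1980.
\end{thebibliography}

\end{document}
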